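# The Minimax Delay of Real-Time Anomaly Detection in High Dimensions with a Finite Nominal Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lorden's quickest detection problem for a $p$-dimensional stream whose nominal and anomalous distributions are both unknown. The detector receives $N$ nominal points, and its average false alarm period must be at least $\beta$ for most such datasets. For mean changes of size $\varepsilon$ in sub-Gaussian data, we determine the minimax delay, including its leading constant, as an explicit function of $(p,N,\varepsilon,\beta)$. A real-time algorithm attains it without knowing $\varepsilon$. Detection is impossible when $N\ll\sqrt p/\varepsilon^2$. Above this size the delay is logarithmic in $\beta$, even if the nominal mean cannot be estimated to accuracy $\varepsilon$. For changes of a Hölder density on an unknown low-dimensional support, we obtain the minimax delay up to constants that do not depend on $p$. These lower bounds come from one coupling argument, which we show to be asymptotically exact on finite alphabets for every $N$. Finally, we prove that CUSUM rules driven by a fixed univariate summary statistic are polynomially suboptimal in $p$.

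## 1 Introduction

### 1.1 Background

When both distributions are known, the smallest worst-case delay compatible with a false alarm period $\beta$ is asymptotically $\log\beta$ divided by their Kullback–Leibler (KL) divergence [2]. Kurt, Yılmaz and Wang [1] pose the same minimax problem for a high-dimensional stream about which only a finite anomaly-free dataset is available. They map each observation to a scalar, rank it against the nominal scalars, and accumulate the evidence by a cumulative sum (CUSUM) recursion.

Their analysis lets the nominal sample size tend to infinity and covers false alarms only. Three questions remain. How much nominal data is necessary? What is the smallest delay that a given amount permits? Can a CUSUM rule on a scalar summary attain that delay? We answer these questions for two nonparametric models.

### 1.2 Related Work

A nominal dataset is drawn once and reused, so its sampling error does not average out over time. Albers and Kallenberg [4] and Gandy and Kvaløy [5] therefore require false alarm control conditionally on that dataset, and we adopt their criterion. Conditional conformal martingales [6], [7] give such guarantees for univariate scores. In [8], [9], first-order optimal delays with unknown distributions are obtained for changes that occur late enough for the nominal law to be learned.

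For high-dimensional mean changes, delay bounds appear in [10], [11], and U-statistic detectors with a training sample appear in [12]. The delay of a plug-in CUSUM rule with a known nominal law is computed in [13]. To our knowledge, earlier work does not determine the optimal delay jointly in $N$, $p$ and $\beta$, even up to constants.

The closest batch results are those of Gerber, Han and Polyanskiy [14] on two-sample and likelihood-free testing with small error probabilities. Their likelihood-free rates contain a product constraint on two sample sizes, as ours do. There, however, the reference sample must grow as the error probability shrinks. Here $N$ need not grow with $\beta$.

We borrow several tools. Our statistics are those of Chen and Qin [15] and Shekhar, Kim and Ramdas [17], and kernel tests on manifolds are studied in [18]. The fact that an estimator's error can be measured more accurately than it can be removed underlies honest confidence balls [16]. The lower bounds use Lai's window argument [3], Ingster's random perturbations [19] and Talagrand's transport inequality [20]. Our duality theorem adapts the link between adversarial classification and optimal transport [21], [22].

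### 1.3 Contributions

- We find the first-order minimax delay for sub-Gaussian mean changes, with no prescribed relation between $p$ and $\log\beta$, and the order of the smallest usable $N$ (Theorem 1).
- We find the order of both quantities for density changes on an unknown support of low intrinsic dimension (Theorem 2).
- We introduce a coupling lower bound and prove that it characterizes the optimal delay on finite alphabets (Lemma 1 and Theorem 3).
- We prove a lower bound for every detector with the architecture of [1] (Theorem 4).

### 1.4 Organization

Section 2 states the problem and the coupling bound. Section 3 defines the statistics, and Section 4 gives the algorithms and main theorems. Section 5 compares the optimal delay with two benchmarks, and Section 6 concludes. Proofs are in the appendices. We write $b=\log\beta$ throughout.

## 2 Problem Description and Solution Approach

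### 2.1 Problem Description

A model consists of a class $\mathcal P$ of distributions and a nonempty set $\mathcal A\subset\mathcal P\times\mathcal P$ of changes to be detected. The nominal dataset $\mathcal X=(z_1,\dots,z_N)$ has law $P^N$ for an unknown $P\in\mathcal P$. Independently of it, we observe independent points $x_1,x_2,\dots$, with law $P$ before an unknown time $\tau$ and an unknown law $Q$ from $\tau$ on.

A detector assigns to each $\mathcal X$ a stopping time $\Gamma\ge1$ of the stream. It may use an independent random seed, which we regard as part of $\mathcal X$. Its conditional false alarm period and Lorden delay are

$$A(P;\mathcal X)=\mathbb E_\infty[\Gamma\mid\mathcal X],$$

$$J(P,Q;\mathcal X)=\sup_{\tau\ge1}\operatorname*{ess\,sup}\ \mathbb E_\tau\big[(\Gamma-\tau+1)^+\mid\mathcal X,x_1,\dots,x_{\tau-1}\big],$$

where the essential supremum is over $x_1,\dots,x_{\tau-1}$. The probabilities of drawing a dataset on which the detector fails are

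$$e_0=\sup_{P\in\mathcal P}\mathbb P\{A(P;\mathcal X)<\beta\},\qquad e_1(D)=\sup_{(P,Q)\in\mathcal A}\mathbb P\{J(P,Q;\mathcal X)>D\}.$$

Fix $\delta\in(0,1)$. The **minimax delay** is

$$D^\star=\inf\{D:\text{ some detector has }e_0+e_1(D)\le\delta\}.\tag{1}$$

A detector that ignores the data gives $D^\star\le\lceil\beta\rceil$, and clearly $D^\star\ge1$.

Averaging the false alarm period over $\mathcal X$ would make the problem vacuous. A detector that never stops with probability $\delta$, and otherwise stops at once, has an infinite average period.

### 2.2 Proposed Solution Approach

The nominal sample mean has squared error of order $p/N$, which may be far larger than $\varepsilon^2$. The size of this error can nevertheless be estimated to within order $\sqrt p/N$, and then subtracted. Its remaining effect is to enlarge the fluctuations caused by the stream, and a longer window compensates for that.

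For the converse, we explain one dataset in two ways. In the first explanation it came from $P$, so the detector must tolerate $P$. In the second it came from $P'$ and the stream changed to $Q$, so the detector must react to $Q$. We are free to couple the two explanations so that $Q$ is hard to distinguish from $P$, although it is far from $P'$.

**Definition.** A *decoy coupling* is a joint law of $(P,\mathcal X,P',Q,\mathcal X')$ with the following properties:

- $P,P',Q$ lie in a family of mutually absolutely continuous members of $\mathcal P$.
- Given $P$, the dataset $\mathcal X$ has law $P^N$.
- Given $(P',Q)$, the dataset $\mathcal X'$ has law $P'^N$.

The two datasets share one independent seed.

**Lemma 1.** *In a decoy coupling, let $E$ be an event on which $\mathcal X=\mathcal X'$ and $(P',Q)\in\mathcal A$. Let $\mathcal G$ be a sub-$\sigma$-field of the coupling that contains $\sigma(P,\mathcal X)$. Given the coupling, draw $y\sim Q^n$. Let $\bar Q_n$ be the law of $y$ given $\mathcal G$, and put $L=\log(d\bar Q_n/dP^n)(y)$. For every integer $n>D^\star$ and every real $t$,*

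$$\Big(1-\frac{D^\star}{n}\Big)\big(\mathbb P(E)-\delta\big)\le\mathbb P\big(E\cap\{L>t\}\big)+\frac{ne^t}{\beta}.\tag{2}$$

*Proof.* See Appendix A.

## 3 Summary Statistics

### 3.1 Mean Changes in Sub-Gaussian Data

In **Model 1**, $\mathcal P$ contains every law $P$ on $\mathbb R^p$ whose mean $\mu_P$ satisfies

$$\mathbb E_Pe^{\langle v,x-\mu_P\rangle}\le e^{\|v\|^2/2}\quad\text{for all }v\in\mathbb R^p.$$

The coordinates may be dependent. The covariance matrix is unknown, and the condition implies that it is at most $I$. The changes are the pairs with $\|\mu_Q-\mu_P\|\ge\varepsilon$.

Let $N\ge2$, let $\bar z$ be the nominal sample mean, and put $\hat s=\frac1{N-1}\sum_i\|z_i-\bar z\|^2$. We summarize a window $y_1,\dots,y_n$, with $n\ge2$, by

$$T=\frac1{n(n-1)}\sum_{i\ne j}\langle y_i-\bar z,\,y_j-\bar z\rangle-\frac{\hat s}{N}.\tag{3}$$

### 3.2 Density Changes in Data of Low Intrinsic Dimensionality

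Fix an integer $1\le d\le p$, an exponent $s\in(0,1]$ and a constant $\Lambda\ge2$. Call a probability measure $\sigma$ on $\mathbb R^p$ *regular* if every ball of radius $t\le1$ centered on its support has mass between $t^d/\Lambda$ and $\Lambda t^d$. We take $\Lambda$ large enough that the uniform measure on the unit $d$-cube is regular. The normalized volume of a compact smooth $d$-dimensional submanifold is regular for a suitable $\Lambda$.

In **Model 2**, $\mathcal P$ contains every law $f\,d\sigma$ such that $\sigma$ is regular, $f\le\Lambda$, and $|f(x)-f(y)|\le\Lambda\|x-y\|^s$ on the support of $\sigma$. The changes are the pairs $(f_0\,d\sigma,f_1\,d\sigma)$ of this form with $\|f_1-f_0\|_{L^2(\sigma)}\ge\varepsilon$. The detector knows neither $\sigma$ nor its support.

Put $K=\varepsilon^{-d/s}$ and $\zeta=c_1\varepsilon^{1/s}$, where $c_1$ is a small constant. Define

$$k(x,y)=\zeta^{-d}e^{-\|x-y\|^2/\zeta^2},\qquad\tilde k(x,y)=\zeta^{-d}e^{-\|x-y\|^2/(4\zeta^2)},$$

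and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For a finite sample $\mathcal Y$, put

$$m_{\mathcal Y}=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}k(y,\cdot),\qquad B(\mathcal Y)=\max_{y\in\mathcal Y}\frac1{|\mathcal Y|}\sum_{y'\in\mathcal Y}\tilde k(y,y').$$

Take disjoint subsets $\mathcal S_1,\mathcal S_2$ of $\mathcal X$, each of size $\lfloor N/2\rfloor$, and split a block of $2n$ observations into halves $\mathcal Y_1,\mathcal Y_2$. The univariate summary is the function $w=m_{\mathcal Y_1}-m_{\mathcal S_1}$, which is relearned in every block. We compare its averages over $\mathcal Y_2$ and $\mathcal S_2$:

$$T'=\langle w,\,m_{\mathcal Y_2}-m_{\mathcal S_2}\rangle_{\mathcal H}.\tag{4}$$

## 4 Real-Time Minimax Anomaly Detection

### 4.1 Proposed Algorithms

Put $\psi(\lambda)=-\lambda-\log(1-\lambda)$ and $\rho=10\sqrt p/(\delta N)$. For $n\ge2$, define

$$h_n=\rho+\min_{0<\lambda<1}\left\{\frac{2\log(2\beta n^2)+\frac n{n-1}\,p\,\psi(\lambda)}{n\lambda}+\Big(\frac pN+\rho\Big)\frac\lambda{1-\lambda}\right\}.\tag{5}$$

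**Algorithm 1** (Model 1, with an integer parameter $M\ge2$).

- *Offline phase.* Compute $\bar z$ and $\hat s$.
- *Online phase.* At time $t$, consider all lengths $n=i2^j\le t$ such that $2\le i\le2M$, $j\ge0$, and $2^j$ divides $t$. Stop if $T>h_n$ on the last $n$ observations for one of these lengths.

**Algorithm 2** (Model 2, with block length $2n$ and constants $c_0,C_0$ from Appendix C).

- *Offline phase.* Form $\mathcal S_1$ and $\mathcal S_2$.
- *Online phase.* Cut the stream into consecutive blocks. Stop after the first block for which

$$T'>\frac{c_0\varepsilon^2}4+\|w\|_{\mathcal H}\sqrt{\frac{2C_0b}n}+\big(B(\mathcal Y_1)+B(\mathcal S_1)\big)\frac bn.\tag{6}$$

*Space and time complexity.* Algorithm 1 stores the cumulative sums of $x_t-\bar z$ and $\|x_t-\bar z\|^2$ at the last $2M+1$ multiples of each $2^j$. It uses $O(Mp\log t)$ space and $O(Mp)$ amortized time per observation. Algorithm 2 uses $O((n+N)p)$ space and amortized time per observation.

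### 4.2 Analysis

Define

$$\boxed{\,n^\star=\min_{0<\lambda<1}\ \frac{2\log\beta+p\,\psi(\lambda)}{\lambda\Big(\varepsilon^2-\dfrac pN\,\dfrac\lambda{1-\lambda}\Big)^{+}}\,}\tag{7}$$

**Theorem 1.** *Consider Model 1 with fixed $\delta\in(0,1)$.*

*(a) Along any sequence of parameters $(p,N,\varepsilon,\beta)$ with $N\varepsilon^2/\sqrt p\to\infty$, $n^\star\to\infty$ and $\log n^\star=o(\log\beta)$,*

$$D^\star=(1+o(1))\,n^\star.$$

*Algorithm 1 attains this delay if $M\to\infty$, however slowly.*

*(b) There is $c=c(\delta)>0$ such that $N\le c\sqrt p/\varepsilon^2$ implies $D^\star\ge c\beta$.*

*Both lower bounds hold already for Gaussian laws with identity covariance.*

*Proof.* See Appendix B.

Up to universal constants,

$$n^\star\asymp\frac b{\varepsilon^2}+\frac{\sqrt{pb}}{\varepsilon^2}+\frac{pb}{N\varepsilon^4}.\tag{8}$$

The first term is Lorden's bound. The second is the cost of not knowing the direction of the anomaly. The third is the cost of the finite nominal dataset. Since it is proportional to $b$, it does not become negligible as $\beta$ grows.

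The same three terms govern density changes, with $K$ in place of $p$.

**Theorem 2.** *In Model 2 there are constants $c,C>0$, depending only on $(d,s,\Lambda,\delta)$, such that the following holds for $\varepsilon\le c$ and $\beta\ge K^2/\varepsilon^8$.*

*(a) If $N\ge C\sqrt K/\varepsilon^2$, then $cR\le D^\star\le CR$, where*

$$R=\frac b{\varepsilon^2}+\frac{\sqrt{Kb}}{\varepsilon^2}+\frac{Kb}{N\varepsilon^4}.$$

*Algorithm 2 attains the upper bound with $n$ proportional to $R$.*

*(b) If $N\le c\sqrt K/\varepsilon^2$, then $D^\star\ge c\beta$.*

*Proof.* See Appendix C.

The next theorem identifies the quantity that replaces the KL divergence in Lorden's formula when $N$ is fixed. Let $I_N$ be the infimum of all $r\ge0$ for which some decoy coupling satisfies

$$\mathbb P\{\mathcal X=\mathcal X',\ (P',Q)\in\mathcal A,\ \mathrm{KL}(Q\|P)\le r\}>\delta.\tag{9}$$

**Theorem 3.** *Let $\mathcal P$ be a Borel set of distributions on a finite alphabet, with all probabilities bounded below by a positive constant, and let $\mathcal A$ be Borel. For every $N$ and $\delta$,*

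$$\lim_{\beta\to\infty}\frac{D^\star}{\log\beta}=\frac1{I_N}\in(0,\infty].$$

*Proof.* See Appendix D.

*Remark 1.* The lower bounds cover detectors that keep learning from the stream. They use Lorden's worst case over pre-change histories, which is the criterion of [1]. They do not rule out smaller delays for a late change when the history is averaged over, as in [8].

## 5 Performance Evaluation

### 5.1 Comparison with Known Distributions

With known Gaussian laws, the optimal delay is asymptotically $2b/\varepsilon^2$. Put $\gamma=p/(N\varepsilon^2)$. By (7),

$$\frac{n^\star}{2b/\varepsilon^2}=\min_{0<\lambda<1}\frac{1+\frac p{2b}\psi(\lambda)}{\lambda\big(1-\gamma\frac\lambda{1-\lambda}\big)^+}.\tag{10}$$

This ratio tends to one if and only if $\gamma\to0$ and $p/b\to0$. Sufficiency follows by fixing $\lambda$ near one. Necessity follows because the minimizer must tend to one. The table gives numerical values of (10), and its first row equals $(\sqrt{1+\gamma}+\sqrt\gamma)^2$.

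| | $\gamma=0$ | $\gamma=0.1$ | $\gamma=1$ | $\gamma=10$ |
|---|---|---|---|---|
| $p/b=0$ | 1 | 1.86 | 5.83 | 42.0 |
| $p/b=10$ | 3.86 | 4.16 | 7.13 | 42.2 |
| $p/b=100$ | 10.7 | 10.9 | 13.1 | 44.2 |

### 5.2 Comparison with Fixed Summary Statistics

A *fixed-score CUSUM rule* has the form

$$g_0=0,\qquad g_t=\max\{0,\,g_{t-1}+S(x_t)\},\qquad\Gamma=\inf\{t:g_t\ge h\}.$$

The measurable score $S:\mathbb R^p\to[-\infty,\infty]$ and the threshold $h>0$ may depend arbitrarily on $\mathcal X$. Both algorithms of [1] have this form, as do the nonparametric CUSUM and ODIT benchmarks used there.

**Theorem 4.** *Consider Model 1 with $\delta<1/2$ and $\varepsilon^4\le p$. There are $c=c(\delta)>0$ and a universal $\beta_0$ such that, for $\beta\ge\beta_0$ and every $N$, a fixed-score CUSUM rule with $e_0+e_1(D)\le\delta$ satisfies*

$$D\ge c\min\{pb/\varepsilon^4,\ \beta^{1/16}\}.$$

*Proof.* See Appendix E.

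Suppose that Theorem 1(a) applies and that $pb/\varepsilon^4\le\beta^{1/16}$. By (8), such rules are slower than Algorithm 1 by a factor of order at least

$$\min\{N,\ p/\varepsilon^2,\ \sqrt{pb}/\varepsilon^2\}\ \ge\ \sqrt p/\varepsilon^2.$$

For example, if $\varepsilon=1$ and $N=b=p$, the optimal delay has order $p$, while fixed-score rules need at least order $p^2$.

## 6 Conclusions

A finite nominal dataset has two critical sizes. Detection becomes possible at order $\sqrt p/\varepsilon^2$, and the finiteness of the dataset stops mattering, uniformly in $\beta$, only when $N\gg p/\varepsilon^2$. Formula (7) gives the optimal delay between and beyond these sizes. A CUSUM rule on a summary fixed offline falls polynomially short of it.

Algorithm 1 uses a known sub-Gaussian scale, and Algorithm 2 uses the parameters of its model. We have not determined the exact constant in Theorem 2, or the delay in the critical range $N\asymp\sqrt p/\varepsilon^2$.

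## Appendix A: Proof of Lemma 1

Take $D\in(D^\star,n)$ and a detector with $e_0+e_1(D)\le\delta$. By the definition of a decoy coupling, the event

$$G=E\cap\{A(P;\mathcal X)\ge\beta\}\cap\{J(P',Q;\mathcal X')\le D\}$$

has probability at least $\mathbb P(E)-\delta$.

Fix $(P,\mathcal X)$ with $A(P;\mathcal X)\ge\beta$. There is a time $\tau\in\{1,1+n,1+2n,\dots\}$ with $\mathbb P_\infty(\Gamma\ge\tau)>0$ and

$$\mathbb P_\infty(\Gamma<\tau+n\mid\Gamma\ge\tau)\le n/\beta.$$

This is trivial if $n\ge\beta$. If $n<\beta$ and no such time existed, we would have $A<n\sum_{j\ge0}(1-n/\beta)^j=\beta$.

Take the first such $\tau$. Let $\phi(y)$ be the probability of $\Gamma<\tau+n$ given $\Gamma\ge\tau$, when $x_1,\dots,x_{\tau-1}$ are drawn from $P$ and the next $n$ observations equal $y$. If $A(P;\mathcal X)<\beta$, set $\phi=0$. The function $\phi$ depends only on $(P,\mathcal X)$, and $\int\phi\,dP^n\le n/\beta$.

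Since $P$ and $P'$ have the same null sets, $J(P,Q;\mathcal X)\le D$ on $G$. Markov's inequality then gives $\int\phi\,dQ^n\ge1-D/n$ on $G$. Hence

$$(1-D/n)\,\mathbb P(G)\le\mathbb E[\phi(y)\mathbf 1_G]\le\mathbb P(E\cap\{L>t\})+\mathbb E\big[\phi(y)\mathbf 1\{L\le t\}\big].$$

Conditioning on $\mathcal G$ bounds the last term by $e^tn/\beta$. Let $D\downarrow D^\star$. ∎

We record two consequences. Suppose that $\mathbb P(E)\ge(1+\delta)/2$, and take $n=\lceil2D^\star\rceil\le3D^\star$. The left side of (2) is then at least $(1-\delta)/4$.

**(A1)** If $Q=P$ almost surely, then $L=0$. Taking $t=0$ gives $D^\star\ge(1-\delta)\beta/12$.

**(A2)** If $n\le\sqrt\beta$ and $\beta$ is large in terms of $\delta$, then $\mathbb EL\ge(1-\delta)b/32$. Indeed, $\mathbb Ee^{-L}\le1$ implies $\mathbb EL^+\le\mathbb EL+1$. With $t=b/4$, the right side of (2) is therefore at most $4(\mathbb EL+1)/b+\beta^{-1/4}$.

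## Appendix B: Proof of Theorem 1

### B.1 Properties of the formula

Write $r=p/N$, $a=\lambda/(1-\lambda)$ and $F(\lambda)=\lambda(\varepsilon^2-ra)$. The ratio in (7) diverges at both ends of the interval on which $F>0$, so it has an interior minimizer. At that point $n^\star F-p\psi$ attains its maximum value $2b$. We have $F'=\varepsilon^2-r(a^2+2a)$ and $\psi'=a$. Setting the derivative to zero and substituting back gives

$$\varepsilon^2=r(a^2+2a)+\frac{pa}{n^\star},\qquad2b=n^\star ra^2+p\big(a-\log(1+a)\big).\tag{11}$$

From $\psi\ge\lambda^2/2$ and $F\le\min\{\lambda\varepsilon^2,\varepsilon^4/(4r)\}$ we get

$$n^\star\ge\max\big\{2b/\varepsilon^2,\ 2\sqrt{pb}/\varepsilon^2,\ 8rb/\varepsilon^4\big\}.\tag{12}$$

For $\lambda=\min\{1/2,\sqrt{b/p},\varepsilon^2/(4r)\}$ we have $p\psi\le p\lambda^2\le b$ and $F\ge\lambda\varepsilon^2/2$. Thus $n^\star\le6b/(\lambda\varepsilon^2)$, which together with (12) proves (8).

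Note that the hypotheses of part (a) imply $b\to\infty$.

### B.2 False alarms of Algorithm 1

Put $u=\mu_P-\bar z$ and

$$V=\|u\|^2-\frac{\hat s}N=\frac1{N(N-1)}\sum_{i\ne j}\langle z_i-\mu_P,\,z_j-\mu_P\rangle.$$

Then $\mathbb EV=0$ and $\mathbb EV^2\le4p/N^2$, so $\mathbb P(V>\rho)\le\delta/25$.

For an independent standard Gaussian vector $g$ and $0<\lambda<1$,

$$\mathbb Ee^{\lambda N\|u\|^2/2}=\mathbb Ee^{\sqrt{\lambda N}\langle g,u\rangle}\le\mathbb Ee^{\lambda\|g\|^2/2}=(1-\lambda)^{-p/2}.$$

Taking $\lambda=1/(2\sqrt p)$ gives $\mathbb P(\|u\|^2>r+\rho)\le e^{1/8-5/(2\delta)}\le\delta/4$. Hence, with probability at least $1-\delta/2$, we have both $V\le\rho$ and $\|u\|^2\le r+\rho$. Fix such an $\mathcal X$.

On a nominal window, $U=T+\hat s/N$ is affine in each vector $y_i-\bar z$ separately. By sub-Gaussianity, replacing these vectors one at a time by independent $\mathcal N(u,I)$ vectors can only increase $\mathbb Ee^{\lambda nU/2}$.

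After the replacement, $nU=W_1-W_2/(n-1)$. Here $W_1$ is noncentral $\chi^2_p$ with noncentrality $n\|u\|^2$, and $W_2\sim\chi^2_{(n-1)p}$ is independent of it. Therefore

$$\begin{aligned}\log\mathbb Ee^{\lambda n(U-\|u\|^2)/2}&\le-\frac p2\log(1-\lambda)-\frac{(n-1)p}2\log\Big(1+\frac\lambda{n-1}\Big)+\frac{n\|u\|^2\lambda^2}{2(1-\lambda)}\\&\le\frac n{n-1}\,\frac{p\,\psi(\lambda)}2+\frac{n\|u\|^2\lambda^2}{2(1-\lambda)}.\end{aligned}$$

The second step uses $\log(1+x)\ge x-x^2/2$ and $\lambda^2\le2\psi(\lambda)$.

Since $T=(U-\|u\|^2)+V$, Chernoff's bound and (5) give $\mathbb P(T>h_n\mid\mathcal X)\le1/(2\beta n^2)$. Summing over lengths and times yields $\mathbb P_\infty(\Gamma\le t\mid\mathcal X)\le t/(2\beta)$. Thus

$$A\ge\sum_{t\ge0}\Big(1-\frac t{2\beta}\Big)^+\ge\beta,$$

and $e_0\le\delta/2$.

### B.3 Delay of Algorithm 1

Fix $\eta\in(0,1)$ and put $n_0=\lceil n^\star/(1-\eta)^2\rceil$. Let $j\ge0$ be minimal with $2M2^j\ge n_0$, and put $n=2^j\lceil n_0/2^j\rceil$. This length is tested at the multiples of $2^j$, and $n-n_0\le2^j-1\le n_0/M$.

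Let $\lambda$ be the minimizer in (7), so that

$$\varepsilon^2=\frac{2b+p\psi(\lambda)}{n^\star\lambda}+ra.$$

Use $\lambda'=(1-\eta)\lambda$ in (5). We have $\psi(\lambda')\le\psi(\lambda)$ and $\lambda'/(1-\lambda')\le\min\{(1-\eta)a,1/\eta\}$. Also $\rho=o(\varepsilon^2)$ and $\log(2\beta n^2)\sim b$. Consequently

$$h_n\le(1-\eta+o(1))\,\varepsilon^2.$$

Let $\Delta=\mu_Q-\mu_P$, with $\|\Delta\|\ge\varepsilon$. On a post-change window,

$$\mathbb E[T\mid\mathcal X]=\|\Delta\|^2+2\langle\Delta,u\rangle+V,\qquad\operatorname{Var}(T\mid\mathcal X)\le\frac{4\|\Delta+u\|^2}n+\frac{4p}{n^2}.$$

The variables $\langle\Delta,u\rangle$ and $V$ are centered and uncorrelated. So $\mathbb ET=\|\Delta\|^2$ and

$$\operatorname{Var}T\le\frac{4(\|\Delta\|^2+r)}n+\frac{4p}{n^2}+\frac{4\|\Delta\|^2}N+\frac{4p}{N^2}=o(\|\Delta\|^4),$$

by (12) and $N\varepsilon^2/\sqrt p\to\infty$. Hence $\mathbb P(T\le h_n)\le\xi$ uniformly over $\mathcal A$, for some $\xi\to0$.

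By Markov's inequality, $\mathbb P(T\le h_n\mid\mathcal X)\le\sqrt\xi$ outside a set of datasets of probability at most $\sqrt\xi$. After a wait of at most $2^j-1$ steps, the algorithm tests consecutive disjoint post-change windows of length $n$. Given $\mathcal X$, these are independent of each other and of the past. Outside the exceptional set, therefore,

$$J\le\frac{n_0}M+\frac n{1-\sqrt\xi}=(1+o(1))\,n_0.$$

Letting $\eta\to0$ proves the upper bound.

### B.4 The matching lower bound

By passing to subsequences, it suffices to treat bounded $p$ and $p\to\infty$. Fix $\kappa\in(0,1)$ and put $t=(1-\kappa/2)b$.

In each case we choose $n\le n^\star$ and a decoy coupling with $\mathbb P(E)\to1$ and $\mathbb P(L>t)\to0$. Since $\log n^\star=o(b)$, we have $ne^t/\beta\to0$. Lemma 1 then gives $D^\star\ge(1-o(1))n$.

**Bounded $p$.** Here $n^\star\sim2b/\varepsilon^2$ by (10). Take $P=P'=\mathcal N(0,I)$, $\mathcal X=\mathcal X'$, and $Q=\mathcal N(\nu,I)$ for a fixed $\nu$ of norm $\varepsilon$. With $n=\lfloor(1-\kappa)n^\star\rfloor$, we have $L\sim\mathcal N(n\varepsilon^2/2,\,n\varepsilon^2)$, so $\mathbb P(L>t)\to0$. Let $\kappa\to0$.

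**The case $p\to\infty$.** *Step 1: perturbing the parameters.* Let $\tilde n$ be the value of (7) when $(b,\varepsilon^2,r)$ is replaced by

$$\tilde b=(1-\kappa)b,\qquad\tilde\varepsilon^2=(1+\kappa)\varepsilon^2,\qquad\tilde r=(1-\kappa)r.$$

Let $\lambda$ be the corresponding minimizer, and put $a=\lambda/(1-\lambda)$ and $\theta=(1-\kappa)/(1+\kappa)$.

Evaluate the original ratio (7) at $\theta\lambda$. Its numerator is at most $(2\tilde b+p\psi(\lambda))/(1-\kappa)$. Its denominator is at least

$$\theta\lambda(\varepsilon^2-r\theta a)=\frac{\theta\lambda(\tilde\varepsilon^2-\tilde ra)}{1+\kappa}.$$

Hence $\theta^2n^\star\le\tilde n$, and $\tilde n\le n^\star$ by monotonicity. Put

$$n=\lfloor\tilde n\rfloor,\qquad v=\frac{1-\kappa}N,\qquad\omega=(a^2+2a)v+\frac an.$$

Since $pv=\tilde r$, identity (11) for the perturbed parameters gives

$$p\omega\ge(1+\kappa)\varepsilon^2,\qquad npva^2+p\big(a-\log(1+a)\big)\le2(1-\kappa)b.\tag{13}$$

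*Step 2: the coupling.* Below, $g,g',g''$ denote fresh standard Gaussian vectors. Draw $\mu'\sim\mathcal N(0,\varsigma^2I)$, where $N+\varsigma^{-2}=1/v$. Draw $\mathcal X$ from $\mathcal N(\mu',I)^N$, and put $\nu=\mu'+\sqrt\omega\,g''$. Writing $m$ for the posterior mean, we have

$$\mu'\mid\mathcal X\sim\mathcal N(m,vI),\qquad\nu\mid\mathcal X\sim\mathcal N(m,(v+\omega)I).$$

There is a second way to generate $(\mathcal X,\nu)$. Draw $\mathcal X$ from its marginal law, and put

$$\mu=m+\sqrt v\,g,\qquad\nu=m+(1+a)\sqrt v\,g+\sqrt{a/n}\,g'.\tag{14}$$

Since $(1+a)^2v+a/n=v+\omega$, both constructions give $(\mathcal X,\nu)$ the same law. Join them by making $\mu$ and $\mu'$ conditionally independent given $(\mathcal X,\nu)$.

Let $P,P',Q$ be the Gaussian laws with identity covariance and means $\mu,\mu',\nu$, and let $\mathcal X'=\mathcal X$. The pair $(\mu,\mathcal X)$ has the same law as $(\mu',\mathcal X)$, so this is a decoy coupling. By (13) and $p\to\infty$, the event $E=\{\|\nu-\mu'\|\ge\varepsilon\}$ has probability tending to one.

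*Step 3: the likelihood ratio.* Take $\mathcal G=\sigma(\mu,\mathcal X)$. The sufficient statistic $\sqrt n(\bar y-\mu)$ has law $\mathcal N(0,I)$ under $P^n$. By (14), it has law $\mathcal N(a\sqrt{nv}\,g,\,(1+a)I)$ under $\bar Q_n$. Write it as $a\sqrt{nv}\,g+\sqrt{1+a}\,\tilde g$, with $\tilde g$ standard Gaussian and independent of $g$. Then

$$L=\frac{nva^2}2\|g\|^2+a\sqrt{nv(1+a)}\,\langle g,\tilde g\rangle+\frac a2\|\tilde g\|^2-\frac p2\log(1+a).$$

By (13), $\mathbb EL\le(1-\kappa)b$.

Since $a-\log(1+a)\ge a^2/(2(1+a))$, inequality (13) also gives $npva^2\le2b$ and $pa^2\le4b(1+a)$. The latter implies $a\le1+8b/p$. The three random terms in $L$ are uncorrelated, so

$$\operatorname{Var}L=\frac{(npva^2)^2}{2p}+(1+a)\,npva^2+\frac{pa^2}2\le8b+\frac{34b^2}p=o(b^2).$$

Thus $\mathbb P(L>t)\to0$, and $D^\star\ge(\theta^2-o(1))n^\star$. Letting $\kappa\to0$ completes part (a).

### B.5 Part (b)

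Take $P=Q=\mathcal N(0,I)$ and $P'=\mathcal N(\mu',I)$, with $\mu'$ uniform on $\{\pm\varepsilon/\sqrt p\}^p$. The $\chi^2$ divergence of the law of $\mathcal X'$ from the law of $\mathcal X$ is

$$\cosh^p(N\varepsilon^2/p)-1\le e^{N^2\varepsilon^4/(2p)}-1.$$

If $c$ is small enough, a maximal coupling has $\mathbb P(\mathcal X=\mathcal X')\ge(1+\delta)/2$. Apply (A1). ∎

## Appendix C: Proof of Theorem 2

All constants depend only on $(d,s,\Lambda,\delta)$, and $C$ may change from line to line. In C.1 and C.2, unmarked norms and inner products of functions are those of $\mathcal H$.

### C.1 Kernel estimates

Let $x$ be in the support of $\sigma$. Regularity and summation over dyadic shells around $x$ give

$$\frac1{e\Lambda}\le\int k(x,y)\,d\sigma(y)\le\int\tilde k(x,y)\,d\sigma(y)\le C,\qquad\int k(x,y)\|x-y\|^{2s}\,d\sigma(y)\le C\zeta^{2s},$$

with $C$ independent of $c_1$.

Put $m_P=\int k(x,\cdot)\,dP(x)$. For a pair in $\mathcal A$, put $\Delta=m_Q-m_P$ and $f=f_1-f_0$. Then

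$$\|\Delta\|^2=\iint k(x,y)\Big[f(x)^2-\tfrac12\big(f(x)-f(y)\big)^2\Big]d\sigma\,d\sigma\ge\frac{\varepsilon^2}{e\Lambda}-C\zeta^{2s}.$$

Fix $c_1$ so small that $\|\Delta\|^2\ge c_0\varepsilon^2$, where $c_0=1/(2e\Lambda)$.

Choose $C_0$ such that $\int\tilde k(x,y)\,dP(y)\le C_0$ on the support of $\sigma$, for every $P\in\mathcal P$. For $\varphi\in\mathcal H$ and $g\in L^2(P)$, the Cauchy–Schwarz inequality and Schur's test give

$$\int\varphi g\,dP\le\|\varphi\|\Big(\iint k(x,y)g(x)g(y)\,dP\,dP\Big)^{1/2}\le\sqrt{C_0}\,\|\varphi\|\,\|g\|_{L^2(P)}.$$

Hence $\int\varphi^2dP\le C_0\|\varphi\|^2$. The covariance operator of $k(x,\cdot)$ under $P$ therefore has norm at most $C_0$. Its trace is at most $\zeta^{-d}\le CK$.

If $y$ is a nearest point of $\mathcal Y$ to $x$, then $\|y-y'\|\le2\|x-y'\|$ for all $y'\in\mathcal Y$. Thus $0\le m_{\mathcal Y}\le B(\mathcal Y)$ everywhere.

Let $\mathcal Y$ consist of $\ell$ independent points from a law in $\mathcal P$. Given $y_j$, the variables $\zeta^d\tilde k(y_j,y_i)$ with $i\ne j$ are independent, lie in $[0,1]$, and have mean at most $C_0\zeta^d$. The exponential of their sum has mean at most $\exp(2C_0\ell\zeta^d)$. By Jensen's inequality, the expected maximum of these sums over $j$ is at most $\log\ell+2C_0\ell\zeta^d$. So

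$$\mathbb EB(\mathcal Y)\le C\Big(1+\frac{K\log(e\ell)}\ell\Big)\le C\Big(1+\frac K{\varepsilon^2\ell}\Big).\tag{15}$$

For the last step, $K\log(e\ell)/\ell\le C$ when $\ell\ge K^2$, and $\log(e\ell)\le C/\varepsilon^2$ otherwise.

### C.2 Upper bound

Let $N\ge C_1\sqrt K/\varepsilon^2$ and $n=\lceil C_1R\rceil$. The large constant $C_1$ is chosen last.

We use Bernstein's inequality in the following form. Consider $n$ i.i.d. variables with variance at most $v$ and values in an interval of length $B$. With probability at least $1-1/\beta$, their average exceeds its mean by at most $\sqrt{2vb/n}+Bb/n$.

*False alarms.* Put $u_i=m_P-m_{\mathcal S_i}$. On a nominal block,

$$T'=\langle w,\,m_{\mathcal Y_2}-m_P\rangle+\langle m_{\mathcal Y_1}-m_P,\,u_2\rangle+\langle u_1,u_2\rangle.$$

Given $(\mathcal X,\mathcal Y_1)$, the first term exceeds the sum of the last two terms of (6) with probability at most $1/\beta$. Given $\mathcal X$, the sum of the other two terms exceeds

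$$Z=\|u_2\|\sqrt{2C_0b/n}+\big(C_0+B(\mathcal S_2)\big)b/n+|\langle u_1,u_2\rangle|$$

with probability at most $1/\beta$.

The covariance bounds give $\mathbb E\|u_2\|^2\le CK/N$ and $\mathbb E\langle u_1,u_2\rangle^2\le CK/N^2$. With (15),

$$\mathbb EZ\le C\Big(\sqrt{\frac{Kb}{Nn}}+\frac bn+\frac{Kb}{\varepsilon^2Nn}+\frac{\sqrt K}N\Big)\le\frac{C\varepsilon^2}{\sqrt{C_1}}.$$

For large $C_1$, we have $Z\le c_0\varepsilon^2/4$ with probability at least $1-\delta/2$. For such datasets each block raises an alarm with probability at most $2/\beta$, independently of the other blocks. Hence $A\ge n\beta\ge\beta$.

*Delay.* Put $\iota=1/n+1/N$. On a post-change block, the two arguments in (4) are independent with mean $\Delta$. Each has a covariance operator of norm at most $C\iota$ and trace at most $CK\iota$. Thus $\mathbb ET'=\|\Delta\|^2$ and

$$\operatorname{Var}T'\le C\big(\iota\|\Delta\|^2+K\iota^2\big)\le C\|\Delta\|^4/C_1.$$

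The first term on the right of (6) is at most $\|\Delta\|^2/4$. The sum of the other two has expectation at most

$$C\big(\|\Delta\|+\sqrt{K\iota}\big)\sqrt{\frac bn}+C\Big(1+\frac{K\iota}{\varepsilon^2}\Big)\frac bn\le\frac{C\|\Delta\|^2}{\sqrt{C_1}}.$$

For large $C_1$, the inequalities of Chebyshev and Markov show that the block misses the change with probability at most $\delta/4$. With probability at least $1-\delta/2$ over $\mathcal X$, the conditional miss probability is then at most $1/2$. Allowing for one incomplete block, $J\le6n$.

### C.3 Lower bounds

Let $\sigma$ be uniform on $[0,1]^d\times\{0\}^{p-d}$. Fix a smooth function $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. Put $\ell=\lfloor c_2\varepsilon^{-1/s}\rfloor$ and $K'=\ell^d\asymp K$. For $\theta\in[-1,1]^{K'}$, define

$$f_\theta(x)=1+2\varepsilon\sum_{j\in\{0,\dots,\ell-1\}^d}\theta_j\,\varphi(\ell x-j).$$

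For small $c_2$ and $\varepsilon$, these are densities in Model 2 with values in $[1/2,3/2]$. They satisfy

$$\|f_\theta-f_{\theta'}\|_{L^2}^2=\frac{4\varepsilon^2\|\theta-\theta'\|^2}{K'},\qquad\mathrm{KL}(f_\theta\|f_{\theta'})\le\frac{8\varepsilon^2\|\theta-\theta'\|^2}{K'},\qquad\mathrm{KL}(f_\theta\|1)\le4\varepsilon^2.$$

Let $\pi$ be uniform on $[-1,1]^{K'}$, and let $\theta,\theta'$ be independent with law $\pi$. Since $\mathbb E\theta_j^2=1/3$, each of the pairs $(1,f_\theta)$ and $(f_{\theta'},f_\theta)$ is $\varepsilon$-separated with probability tending to one as $\varepsilon\to0$.

Let $F_m=\int f_\theta^{\otimes m}\,d\pi(\theta)$. Then

$$\mathrm{KL}(F_m\|\sigma^m)\le\log\mathbb E\Big(1+\frac{4\varepsilon^2\langle\theta,\theta'\rangle}{K'}\Big)^m\le\frac{8m^2\varepsilon^4}{K'}.\tag{16}$$

By convexity, this divergence is also at most $4m\varepsilon^2$.

*Part (b).* Take $P=Q=\sigma$ and $P'=f_\theta\,d\sigma$, with $\theta\sim\pi$. For small $c$, inequality (16) with $m=N$, Pinsker's inequality and a maximal coupling of the datasets give $\mathbb P(E)\ge(1+\delta)/2$. Apply (A1).

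*Part (a).* The hypotheses give $R\le3b\sqrt K/\varepsilon^2\le12\sqrt\beta$. We may therefore assume $n=\lceil2D^\star\rceil\le\sqrt\beta$ and use (A2).

First take $P=P'=\sigma$, $\mathcal X=\mathcal X'$, and $Q=f_\theta\,d\sigma$ with $\theta\sim\pi$ independent of $\mathcal X$. Let $\mathcal G$ be generated by $\mathcal X$. Then $\mathbb EL=\mathrm{KL}(F_n\|\sigma^n)$. The two bounds on this divergence give

$$n\ge cb/\varepsilon^2\qquad\text{and}\qquad n\ge c\sqrt{Kb}/\varepsilon^2.$$

For the third term we use Talagrand's inequality [20]. It states that any law $\Pi$ on $\mathbb R^{K'}$ can be coupled with the standard Gaussian law so that the mean squared distance is at most $2\,\mathrm{KL}(\Pi\|\mathcal N(0,I))$. The coupling is built from successive conditional quantiles, so it depends measurably on $\Pi$.

Generate $\theta\sim\pi$ as $\theta_j=2\Phi(g_j)-1$, where $g$ is standard Gaussian and $\Phi$ is the normal distribution function. This map is 1-Lipschitz. Draw $\mathcal X$ from $f_\theta^{\otimes N}$, and apply Talagrand's inequality to the posterior of $g$.

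The expected divergence of this posterior from the prior is the mutual information between $g$ and $\mathcal X$, which is at most $N\,\mathbb E\,\mathrm{KL}(f_\theta\|1)\le4N\varepsilon^2$. We obtain a vector $\theta''$ whose conditional law given $\mathcal X$ is $\pi$, and for which

$$\mathbb E\|\theta-\theta''\|^2\le8N\varepsilon^2.$$

Finally, draw $\theta'$ from the posterior of $\theta$ given $\mathcal X$, conditionally independently of $(\theta,\theta'')$. Then $(\theta',\mathcal X)$ has the law of $(\theta,\mathcal X)$ and is independent of $\theta''$.

Let $P,P',Q$ have densities $f_\theta,f_{\theta'},f_{\theta''}$, and let $\mathcal X'=\mathcal X$. This is a decoy coupling, and $\mathbb P\{(P',Q)\in\mathcal A\}\ge(1+\delta)/2$ for small $\varepsilon$. With $\mathcal G$ generated by the whole coupling,

$$\mathbb EL=n\,\mathbb E\,\mathrm{KL}(Q\|P)\le64\,nN\varepsilon^4/K'.$$

By (A2), $n\ge cKb/(N\varepsilon^4)$. Since $n\le3D^\star$, the three bounds give $D^\star\ge cR$. ∎

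## Appendix D: Proof of Theorem 3

*Lower bound.* Let $r>I_N$ and $\eta\in(0,1)$. Take a coupling that satisfies (9), let $E$ be the event there, and let $\mathcal G$ be generated by the whole coupling. Put $n=\lfloor(1-\eta)b/r\rfloor$ and $t=(1-\eta/2)b$.

Given the coupling, $L$ is a sum of $n$ independent and uniformly bounded terms. On $E$ their mean is at most $r$. Hence the right side of (2) tends to zero, and $\liminf D^\star/b\ge(1-\eta)/r$. Let $\eta\to0$ and $r\downarrow I_N$.

*Upper bound.* Suppose $0<r<r'<I_N$. Partition $\mathcal P$ into finitely many Borel cells. Write $i\sim j$ if $\mathrm{KL}(Q\|P)\le r$ for some $P$ in cell $i$ and some $Q$ in cell $j$. By uniform continuity, we can take the cells so small that $i\sim j$ implies $\mathrm{KL}(Q\|P)\le r'$ for all $P$ and $Q$ in these cells.

Let $z$ range over the finitely many possible datasets. Let $\mathcal V$ be the compact convex set of arrays $f(z,i),g(z,j)\in[0,1]$ with

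$$f(z,i)+g(z,j)\ge1\quad\text{whenever }i\sim j.$$

Finitely supported priors for $P\in\mathcal P$ and for $(P',Q)\in\mathcal A$ induce the weights

$$\alpha(z,i)=\mathbb P\{\mathcal X=z,\ P\in\text{cell }i\},\qquad\alpha'(z,j)=\mathbb P\{\mathcal X'=z,\ Q\in\text{cell }j\}.$$

By linear programming duality, $\min_{\mathcal V}\big(\sum\alpha f+\sum\alpha'g\big)$ equals the largest total mass of an array $m(z,i,j)\ge0$ that is supported on $i\sim j$ and has marginals at most $\alpha$ and $\alpha'$.

Any such array extends to a coupling of $\alpha$ and $\alpha'$, by pairing the remaining masses arbitrarily. Drawing $P$ and $(P',Q)$ from their conditional laws then gives a decoy coupling. In it, the event in (9) at level $r'$ has probability at least the mass of $m$. Since $r'<I_N$, that mass is at most $\delta$.

The pairs $(\alpha,\alpha')$ form a convex set, and the objective is bilinear. The minimax theorem therefore provides a single $(f,g)\in\mathcal V$ with

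$$\sup_{P\in\mathcal P}\mathbb E_Pf(\mathcal X,\operatorname{cell}P)+\sup_{(P,Q)\in\mathcal A}\mathbb E_Pg(\mathcal X,\operatorname{cell}Q)\le\delta.\tag{17}$$

Draw a seed $U$ uniformly from $[0,1]$, and let $\mathcal C$ be the union of the cells $i$ with $f(\mathcal X,i)<U$. The probability that $P\notin\mathcal C$ is at most the first term of (17).

If $g(\mathcal X,\operatorname{cell}Q)<1-U$, no cell $i$ of $\mathcal C$ satisfies $i\sim\operatorname{cell}Q$, and so $\inf_{P_0\in\mathcal C}\mathrm{KL}(Q\|P_0)\ge r$. The probability that this fails is at most the second term of (17).

Fix $\eta\in(0,r/2)$ and put $n=\lceil b/(r-2\eta)\rceil$. Stop when the empirical law $\hat Q$ of the last $n$ observations satisfies

$$\inf_{P_0\in\mathcal C}\mathrm{KL}(\hat Q\|P_0)\ge r-\eta.$$

Let $q$ be the alphabet size. If $P\in\mathcal C$, the method of types bounds the false alarm probability at each time by $(n+1)^qe^{-n(r-\eta)}$. This is at most $1/(2\beta)$ for large $\beta$, so $A\ge\beta$.

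If $\inf_{P_0\in\mathcal C}\mathrm{KL}(Q\|P_0)\ge r$, the law of large numbers and uniform continuity show that a post-change window raises an alarm with probability $1-o(1)$, uniformly. Disjoint windows then give $J\le(1+o(1))n$. Let $\eta\to0$ and $r\uparrow I_N$. ∎

## Appendix E: Proof of Theorem 4

Take $P=\mathcal N(0,I)$ and $Q_\Delta=\mathcal N(\Delta,I)$, where $\Delta$ ranges over the cube $\{\pm\varepsilon/\sqrt p\}^p$. For each $\Delta$, with probability at least $1-2\delta$, we have $A\ge\beta$ and delay at most $D$ for both $Q_\Delta$ and $Q_{-\Delta}$.

By averaging, there is a dataset with $A\ge\beta$ for which the delay is at most $D$ on a symmetric set $H$ containing at least a fraction $1-2\delta$ of the cube. Fix this dataset.

Let $\bar Q$ be the average of $Q_\Delta$ over $H$. By symmetry, and since $\cosh\ge1$,

$$\chi:=\chi^2(\bar Q\|P)=\mathbb E_{\Delta,\Delta'\in H}\big[\cosh\langle\Delta,\Delta'\rangle-1\big]\le\frac{\cosh^p(\varepsilon^2/p)-1}{(1-2\delta)^2}\le\frac{\varepsilon^4}{(1-2\delta)^2\,p}.\tag{18}$$

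Rescale so that $h=1$, and clip $S$ to $[-1,1]$. Neither operation changes $\Gamma$. Put $W_t=\sum_{i\le t}S(x_i)$, $m=\lfloor\sqrt\beta\rfloor$ and $q=\mathbb P_\infty(\Gamma\le m)$.

The CUSUM statistic dominates the statistic that is restarted at zero every $m$ steps. Hence $\beta\le A\le m/q$, and $q\le\beta^{-1/2}$.

Consider the successive times at which $W$ has risen by at least one since the previous such time. Each rise is smaller than two. The waiting times are i.i.d., and each is at most $m$ with probability at most $q$. It follows that $\mathbb P_\infty(W_m\ge2j)\le q^j$.

Define $\omega>0$ by $e^{2\omega}=\sqrt\beta/2$. Then

$$\big(\mathbb E_Pe^{\omega S}\big)^m=\mathbb E_\infty e^{\omega W_m}\le\sum_{j\ge0}e^{2\omega(j+1)}q^j\le\sqrt\beta.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_{\bar Q}\,e^{\omega S/2}\le\vartheta:=\big((1+\chi)\,\beta^{1/(2m)}\big)^{1/2}.$$

Some $\Delta\in H$ therefore satisfies $\mathbb E_{Q_\Delta}e^{\omega S/2}\le\vartheta$.

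Let the change to this $Q_\Delta$ occur at time one, and put $n=\lceil2D\rceil\le3D$. An alarm by time $n$ requires a segment of the walk with sum at least one. From each of the $n$ starting points, apply the maximal inequality to the nonnegative supermartingale with factors $e^{\omega S(x_i)/2}/\vartheta$. Since $\vartheta\ge1$,

$$\tfrac12\le\mathbb P(\Gamma\le n)\le n\,\vartheta^ne^{-\omega/2}.$$

Taking logarithms gives

$$\frac{n\chi}2\ge\frac b8-\log n-1-\frac{nb}{4m}.$$

If $n>\beta^{1/16}$, the theorem holds. Otherwise the right side is at least $b/32$ for large $\beta$, and (18) gives $D\ge c\,pb/\varepsilon^4$. ∎
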